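\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\wli}{\nrightarrow}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\C}{{\cal C}}
\newcommand{\X}{{\cal X}}
\newcommand{\M}{{\cal M}}
\newcommand{\EE}{{\cal E}}
\newcommand{\E}{{\rm E}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\fa}{{\rm fa}}
\newcommand{\an}{{\rm an}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\1}[1]{1_{\{#1\}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Local independence and conditional independence of $\sigma$-fields in dynamical statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary}. In a dynamical statistical model, absence of direct influence is expressed by the measurability of a compensator. Commenges and G\'egout-Petit asked whether it can be expressed by conditional independence of $\sigma$-fields instead. We show that it can when the target is a counting process, and that it cannot when the target is continuous and the system has a third component. In the second case the only conditional independences it implies are those which also hold when the influence is present, however the $\sigma$-fields are chosen. This follows from our main result, a description of all the conditional independences between arbitrary $\sigma$-fields that an influence graph implies. We deduce exactly which graphs can be told apart by conditional independence, and we extend the analysis to continuous systems with unobserved components. In a standard model of HIV infection, several basic biological assumptions turn out to be invisible to conditional independence.\vspace{3mm}

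\noindent{\em Keywords}: Causality; conditional independence; counting processes; directed graphs; dynamical models; feedback; HIV; local independence; Markov equivalence.

\section{Introduction}

Graphical models for random variables rest on conditional independence. Separation in a directed acyclic graph implies conditional independence of sets of variables (Lauritzen et al., 1990), and the graph implies no other conditional independence between such sets (Geiger, Verma and Pearl, 1990; Meek, 1995). Time series fit into the same scheme, because non-causality in the sense of Granger (1969) can be written as a conditional independence involving the next observation (Eichler, 2012). In continuous time there is no next observation. Schweder (1970) and Aalen (1987) therefore worked with local independence, which bears on intensities and drifts. It has acquired its own graphical theory (Didelez, 2008; Mogensen and Hansen, 2020) and its own tests (Christgau, Petersen and Hansen, 2023).

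Is this really a different notion? Commenges and G\'egout-Petit (2007) based a general dynamical model, with both continuous and counting components, on weak conditional local independence (WCLI). In their Remark 2 they noted that the obvious translation into conditional independence is void, and they left open whether some other choice of $\sigma$-fields would work. Positive results are known when the target consists of the whole remainder of the system (Florens and Foug\`ere, 1996). The question has since become a practical one, as tests of conditional independence between paths are now used to learn graphs. They suffice for acyclic systems (Manten et al., 2025a). For systems with feedback, several separation criteria have been proposed, which divide the paths into past and future in various ways (Manten et al., 2025b; Boeken and Mooij, 2026; Kempf, Kilbertus and Manten, 2026). These works are the closest to ours. Each deals with a specified family of $\sigma$-fields, generated by components on fixed intervals. They leave room for a better criterion based on stopping times, germs, non-linear functionals of several components, or random sampling.

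Our purpose is to treat all choices of $\sigma$-fields at once. We prove that every conditional independence implied by an influence graph comes from a cut of the graph, which may depend on the value of the conditioning information. As a result, conditional independence reveals exactly three things: the parents of each counting process, the ancestor relation, and the moral graph of the ancestors of each component. This settles the question of Commenges and G\'egout-Petit. It is essential here to allow general $\sigma$-fields. For a counting process, histories up to fixed times do not define WCLI in general, but histories up to a suitable random time do.

Section 2 makes the question precise and states the answer. Section 3 contains the description of the conditional independences implied by a graph and its consequences. Section 4 applies them to a mechanistic model of HIV infection. The two longer proofs are in the Appendices.

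\section{Local independence and conditional independence}

\subsection{Notations}

Let $\bX=(X_1,\ldots,X_m)$ be the canonical process on $[0,1]$, with $\bX_0=0$. Each component is declared to be either continuous or counting. We add a variable $R\in[0,1]$, which serves for randomisation. Under the reference probability $P_0$ the continuous components are standard Brownian motions, the counting components are Poisson processes of rate one, $R$ is uniform, and all are independent. We write $\X_t$, $\X_{kt}$ and $\X_{-jt}$ for the histories up to $t$ of $\bX$, of $X_k$ and of the components other than $X_j$.

A {\em regular law} is a probability $P=L\cdot P_0$, where $L$ is a positive function of $\bX$. Thus $R$ remains uniform and independent of $\bX$. Regular laws have the same null sets, and we include these in every $\sigma$-field. By the martingale representation and Girsanov theorems (Jacod and Shiryaev, 1987, Chapter III), $X_v$ has a compensator $\int_0^t\lambda_{vs}\,ds$ under $P$, and $L=\prod_vL_{v1}$, where
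\begin{equation}\label{lik}
\log L_{vt}=\begin{cases}
\int_0^t\lambda_{vs}\,dX_{vs}-\frac12\int_0^t\lambda_{vs}^2\,ds & \mbox{if $X_v$ is continuous,}\\[1mm]
\int_0^t\log\lambda_{vs}\,dX_{vs}-\int_0^t(\lambda_{vs}-1)\,ds & \mbox{if $X_v$ is counting.}
\end{cases}
\end{equation}
The drift or intensity $\lambda_v$ may depend on the whole past. The martingale parts are orthogonal and the continuous ones have deterministic brackets. So regular laws belong to the class ${\cal D}$ of Commenges and G\'egout-Petit (2007), and a definition of WCLI for that class must work in particular for regular laws.

For $j\ne k$, $X_k$ is WCLI of $X_j$, written $X_j\wli X_k$, if $\lambda_k$ has an $(\X_{-jt})$-predictable version. Otherwise $X_j$ directly influences $X_k$, and the influence graph of $P$ has the edge $j\to k$.

Let $G$ be a directed graph on $\{1,\ldots,m\}$, in which cycles are allowed. We denote by $\pa(v)$ the parents of $v$, by $\fa(v)=\{v\}\cup\pa(v)$ its family, and by $\an(v)$ its ancestors, including $v$ itself. The model $\M(G)$ consists of the regular laws for which each $\lambda_v$ is predictable for the history of $X_{\fa(v)}$. Since the components are independent under $P_0$, this is the same as requiring $X_w\wli X_v$ for every missing edge.

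\subsection{Conditional independence statements}

\begin{Definition}[Statement]
A statement is an expression $\A\ind\B\mid\C$, where $\A$, $\B$ and $\C$ are any sub-$\sigma$-fields of $\sigma(\bX,R)$. It is implied by $G$ if it holds under every law in $\M(G)$. It is void if it holds under every regular law.
\end{Definition}

\noindent{\bf Remark 1}. The only restriction is that the $\sigma$-fields are named before the law is given. Without it the question would be empty, since any property of $P$ could be encoded in the choice of the $\sigma$-fields.\vspace{2mm}

Take events $A\in\A$ and $B\in\B$, and put $a=1_A$ and $b=1_B$. Let $\nu=\nu_\omega$ be a regular conditional distribution of $(\bX,a,b)$ given $\C$, under $P_0$. For a Borel function $F$ of $\bX$ define the $2\times2$ matrix
$$M_\nu(F)=\big(\nu(F\,\1{a=i}\1{b=l})\big)_{i,l\in\{0,1\}}.$$
By Bayes' formula, the statement holds under $L\cdot P_0$ if and only if, for all $A$ and $B$,
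\begin{equation}\label{det}
\det M_\nu(L)=0\quad\mbox{for almost every }\omega .
\end{equation}

The measure $\nu$ is usually singular, so we need likelihoods that are defined path by path. A law in $\M(G)$ is a {\em step law} if there is a finite deterministic partition such that, on each of its intervals $(t,t']$, the drift or log-intensity of $X_v$ is a fixed bounded continuous function of finitely many values of $X_{\fa(v)}$ at times $\le t$. The integrals in (\ref{lik}) are then finite sums.

\begin{Lemma}[Reduction to step laws]\label{step}
A statement which holds under all step laws in $\M(G)$ is implied by $G$.
\end{Lemma}
{\bf Proof.} Let $L\cdot P_0\in\M(G)$. Processes of the above form are dense among the predictable processes of the history of $X_{\fa(v)}$. After truncation we can therefore find step laws such that, in probability, $\int(\lambda^n_v-\lambda_v)^2dt\to0$ for the drifts and $\int|\lambda^n_v-\lambda_v|\,dt\to0$ for the intensities. The intensities also converge in probability at the jump times, because $P_0(d\omega)\,dX_{vt}$ and $P_0(d\omega)\,dt$ agree on predictable sets. Hence $L^n\to L$ in probability, and in $L^1$ by Scheff\'e's lemma. The entries of $M_\nu(L^n)$ are conditional expectations, so they converge in probability, and (\ref{det}) passes to the limit.

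\subsection{Defining WCLI by conditional independence}

\begin{Theorem}[Definability of WCLI]\label{answer}
Let $j\ne k$.
\begin{itemize}
\item[(i)] If $X_k$ is counting, there is a single statement which holds under a regular law if and only if $X_j\wli X_k$.
\item[(ii)] If $m=2$, then $X_j\wli X_k$ if and only if $\X_{k1}\ind\X_{jt}\mid\X_{kt}$ for all $t$.
\item[(iii)] If $X_k$ is continuous and $m\ge3$, every statement which holds under all regular laws with $X_j\wli X_k$ is void. Moreover, for any sequence of statements there are two regular laws, one with $X_j\wli X_k$ and one with $X_j\to X_k$, under which exactly the same members of the sequence hold.
\end{itemize}
\end{Theorem}

In case (iii), therefore, WCLI is not a conjunction of statements, however many are used. Nor is it any logical combination of countably many statements. Part (ii) is essentially known (Florens and Foug\`ere, 1996) and is included to complete the list. Parts (ii) and (iii) are proved in section \ref{equiv-sect}. Part (i) uses the idea behind case-control sampling in time (Prentice and Breslow, 1978; Hanley and Miettinen, 2009).\vspace{2mm}

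\noindent{\bf Proof of (i).} From $R$ construct a uniform time $R'$ and an independent integer $J\ge0$ with $P(J=n)=p_n>0$ for all $n$. If $J=0$ (a control) put $\theta=R'$. If $J\ge1$ (a case) let $\theta$ be the $J$th jump time of $X_k$, or $\infty$ if there is none. Let $\B$ be generated by the event $\{J=0\}$. Let $\A$ be generated by $\theta$ and the path of $\bX$ strictly before $\theta$, and define $\C$ in the same way without $X_j$. For any non-negative predictable $h$,
$$\E(h_\theta;J=0)=p_0\,\E\!\int_0^1\!h_t\,dt,\qquad
\E(h_\theta;J\ge1,\theta\le1)=\E\!\int_0^1\!h_t\,p_{X_{kt-}+1}\,\lambda_{kt}\,dt .$$
On $\{\theta\le1\}$ the $\A$-measurable variables are the $h_\theta$ with $h$ predictable, and the $\C$-measurable ones are those for which $h$ is $(\X_{-jt})$-predictable. The two formulas show that the odds of a case given $\A$ are $p_{X_{k\theta-}+1}\lambda_{k\theta}/p_0$. They also show that two predictable processes agree almost surely at $\theta$ exactly when they agree $P\otimes dt$-almost everywhere. So the odds are $\C$-measurable if and only if $X_j\wli X_k$. On $\{\theta=\infty\}$ we know that $J\ge1$. Hence $\A\ind\B\mid\C$ is the required statement.

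\section{The conditional independences implied by a graph}

\subsection{Cuts}

Let $\nu$ be a distribution of $(\bX,a,b)$. We say that $X_v$ is {\em known before} $s$ if its path on $[0,s)$ is deterministic under $\nu$. We say that $X_v$ is {\em fresh after} $s$ if, under $\nu$, the process $(X_{vt}-X_{vs})_{t\ge s}$ has its reference distribution and is independent of everything else, namely of $a$, $b$, the other components and the path of $X_v$ on $[0,s]$, taken together. Given a set $S$ of vertices, an edge is {\em crossing} if exactly one of its ends is in $S$.

\begin{Definition}[Cut]
A cut of $G$ for $\nu$ consists of a set $S\subset\{1,\ldots,m\}$ and times $\tau_1,\ldots,\tau_m\in[0,1]$ such that:
\begin{itemize}
\item[{\bf C1}] $\tau_w\ge\tau_v$ for every edge $w\to v$;
\item[{\bf C2}] each $X_v$ is fresh after $\tau_v$;
\item[{\bf C3}] $X_w$ is known before $\tau_v$ for every crossing edge $w\to v$;
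\item[{\bf C4}] $(a,X_S)$ and $(b,X_{S^c})$ are independent under $\nu$.
\end{itemize}
\end{Definition}

In words, the information at hand concerns only an ancestral part of the history. That part falls into two pieces, one for each event, and whatever passes from one piece to the other has been conditioned on.

\begin{Theorem}[Completeness of cuts]\label{main}
A graph $G$ implies $\A\ind\B\mid\C$ if and only if, for all $A\in\A$ and $B\in\B$ and for almost every $\omega$, there is a cut of $G$ for $\nu_\omega$.
\end{Theorem}

The criterion involves only the graph and the single law $P_0$. Its necessity is proved in Appendix A, in two stages. The likelihood is linear in each of its $m$ factors, so (\ref{det}) is a polynomial identity, and unique factorisation of polynomials produces $S$. Then {\bf C3} is obtained by relaying a function of $X_w$ along a directed path.

We prove sufficiency in a stronger form, in which the law may have a different graph.

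\begin{Definition}[Absorption]
Let $G$ and $H$ have the same vertices. We say that $G$ absorbs $H$ if:
\begin{itemize}
\item[(a)] for each counting component $v$, $\pa_H(v)\subset\pa_G(v)$;
\item[(b)] for each continuous component $v$, any two members of $\fa_H(v)$ lie together in $\fa_G(u)$ for some $u\in\an_G(v)$.
\end{itemize}
\end{Definition}

Every graph absorbs itself. If $G$ absorbs $H$, the parents of a vertex in $H$ are among its ancestors in $G$.

\begin{Lemma}[Factorisation along a cut]\label{sound}
Suppose that there is a cut of $G$ for $\nu$ and that $G$ absorbs $H$. Then $\det M_\nu(L)=0$ for every step law $L\cdot P_0$ in $\M(H)$ with $\nu(L)<\infty$.
\end{Lemma}
{\bf Proof.} Let $\bX^\tau$ denote the process in which each $X_v$ is stopped at $\tau_v$. By {\bf C1} we have $\tau_w\ge\tau_v$ for $w\in\fa_H(v)$, so $L_{v\tau_v}$ is a function of $\bX^\tau$. By {\bf C2}, given $(a,b,\bX^\tau)$ the components continue as independent reference processes. The ratio $\prod_vL_{v1}/L_{v\tau_v}$ is a likelihood for these continuations, with bounded predictable drifts and log-intensities. Its conditional mean is therefore one, and
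$$M_\nu(L)=M_\nu\Big(\prod_vL_{v\tau_v}\Big).$$
We show that each $L_{v\tau_v}$ is $\nu$-almost surely a function of $X_S$ alone or of $X_{S^c}$ alone. By {\bf C4} the matrix then has rank at most one.

If $X_v$ is counting, $L_{v\tau_v}$ depends on $X_v$ and on the paths of its parents on $[0,\tau_v)$. By (a) and {\bf C3}, the parents which are not on the same side as $v$ are known before $\tau_v$.

If $X_v$ is continuous, $L_{v\tau_v}$ depends only on the paths of $X_{\fa_H(v)}$ on $[0,\tau_v)$, because $X_v$ has no jump at $\tau_v$. Suppose that $\fa_H(v)$ contains $w\in S$ and $w'\in S^c$, neither of which is known before $\tau_v$. By (b) they belong to some $\fa_G(u)$ with $u\in\an_G(v)$. One of them is on the side opposite to $u$, and so is the origin of a crossing edge into $u$. By {\bf C3} it is known before $\tau_u$. This is a contradiction, since $\tau_u\ge\tau_v$.\vspace{2mm}

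Taking $H=G$ and using (\ref{det}) and Lemma \ref{step}, we obtain the sufficiency in Theorem \ref{main}.

\subsection{Histories up to fixed times}

For $\alpha\in[0,1]^m$ let $\X(\alpha)=\bigvee_v\X_{v\alpha_v}$. For such $\sigma$-fields a cut can be read off the graph. The rule below is a timed form of the edge-deletion rule for $d$-separation (Darwiche, 2009). Its sufficiency is a Markov property of the kind proved by Didelez (2008) and by Boeken and Mooij (2026).

\begin{Proposition}[Separation of histories]\label{sep}
Given $\alpha,\beta,\gamma\in[0,1]^m$, put
$$\tau_v=\max\{\alpha_d\vee\beta_d\vee\gamma_d:\ v\in\an(d)\}$$
and delete from $G$ every edge $w\to v$ with $\tau_v\le\gamma_w$. Then $G$ implies $\X(\alpha)\ind\X(\beta)\mid\X(\gamma)$ if and only if no connected component of the remaining graph, directions being ignored, meets both $\{v:\alpha_v>\gamma_v\}$ and $\{v:\beta_v>\gamma_v\}$.
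\end{Proposition}
{\bf Proof.} Under $\nu$ the paths are fixed up to the times $\gamma_v$ and continue as independent reference processes. If the condition holds, let $S$ be the union of the connected components which meet $\{v:\alpha_v>\gamma_v\}$. Under $\nu$, $a$ is then a function of $X_S$ and $b$ is a function of $X_{S^c}$. Every crossing edge has been deleted, so $(S,\tau)$ is a cut.

Conversely, suppose that $G$ implies the statement. Take
$$A=\Big\{\sum_{v:\,\alpha_v>\gamma_v}(X_{v\alpha_v}-X_{v\gamma_v})>0\Big\},$$
define $B$ similarly with $\beta$, and let $(S,\tau')$ be a cut given by Theorem \ref{main}. If $\alpha_v>\gamma_v$ and $s<\alpha_v$, then $a$ is not independent of the increments of $X_v$ after $s$. Hence $v\in S$ by {\bf C4}, and $\tau'_v\ge\alpha_v$ by {\bf C2}. In the same way, $\beta_v>\gamma_v$ gives $v\in S^c$ and $\tau'_v\ge\beta_v$. Also $\tau'_v\ge\gamma_v$ for all $v$, so {\bf C1} gives $\tau'_v\ge\tau_v$. For a remaining edge $w\to v$ we have $\gamma_w<\tau'_v$, so $X_w$ is not known before $\tau'_v$. By {\bf C3} the edge is not crossing. Each connected component thus lies in $S$ or in $S^c$.

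\subsection{Equivalent graphs}\label{equiv-sect}

Call two graphs {\em equivalent} if they imply the same statements. The {\em moral graph} of $\an(v)$ joins two vertices when they lie together in $\fa(u)$ for some $u\in\an(v)$.

\begin{Theorem}[Equivalence of influence graphs]\label{equiv}
Every statement implied by $G$ is implied by $H$ if and only if $G$ absorbs $H$. In particular, two graphs are equivalent if and only if they have
\begin{itemize}
\item[(i)] the same parents for each counting component,
\item[(ii)] the same ancestor relation, and
\item[(iii)] the same moral graph of $\an(v)$ for each $v$.
\end{itemize}
\end{Theorem}
{\bf Proof.} If $G$ absorbs $H$, apply in turn Theorem \ref{main}, Lemma \ref{sound} and Lemma \ref{step}.

If it does not, we exhibit a statement implied by $G$ and not by $H$. When (a) fails, Theorem \ref{answer}(i) provides one. Suppose that (b) fails at $v$, and put $U=\an_G(v)$. We use Proposition \ref{sep} in two cases.

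First, suppose that some $w\in\pa_H(v)$ lies outside $U$. Take $\alpha=1$ and $\gamma=1/2$ on $U$, take $\beta_w=1/2$, and let all other times be zero. In $G$ no edge enters $U$ and all edges leaving $U$ are deleted, so $w$ is separated from $U$. In $H$ the edge $w\to v$ remains.

Otherwise $\fa_H(v)\subset U$, and it has two members $w$ and $w'$ which lie together in no $\fa_G(u)$ with $u\in U$. Take $\alpha_w=\beta_{w'}=1$, take $\gamma=1$ on $U\setminus\{w,w'\}$, and let all other times be zero. In $G$ only edges from $w$ or $w'$ into $U$ remain, and they do not connect $w$ to $w'$. In $H$ each of $w$ and $w'$ is equal to $v$ or remains joined to it.

Finally, mutual absorption gives (i) and (ii) at once. It gives (iii) because, for $u\in\an(v)$, the family of $u$ in either graph is complete in the other graph's moral graph of $\an(u)$, and hence of $\an(v)$. Conversely (i)--(iii) give (a) and (b) in both directions.\vspace{2mm}

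The theorem compares models. The next result compares individual laws.

\begin{Proposition}[Indistinguishable laws]\label{twolaws}
Let $G$ and $H$ be equivalent. For any sequence of statements there are regular laws, with influence graphs exactly $G$ and $H$, under which the same members of the sequence hold.
\end{Proposition}
{\bf Proof.} The bounded drifts and log-intensities allowed by $G$ form a Banach space for the essential supremum norm. The likelihood is a continuous function on this space with values in $L^2(P_0)$, and it is analytic along each line. So the determinant in (\ref{det}) is continuous, and analytic along lines, with values in $L^1(P_0)$. The set on which a given statement holds is therefore closed. If it contains a ball it is the whole space, and then $G$ implies the statement by Lemma \ref{step}. The absence of a given edge of $G$ defines a proper closed subspace. By Baire's theorem there is a law with graph exactly $G$ under which the only members of the sequence that hold are those implied by $G$. The same applies to $H$.\vspace{2mm}

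\noindent{\bf Proof of Theorem \ref{answer}(ii) and (iii).} In (ii), the statements follow from WCLI by Proposition \ref{sep}. Conversely, they say that every $(\X_{kt})$-martingale is an $(\X_t)$-martingale, so that $X_k$ has the same compensator in both filtrations.

For (iii), let $H$ be the complete graph and let $G$ be $H$ without the edge $j\to k$. Choose a third vertex $u$. In $G$ it is an ancestor of every vertex, and its family contains every vertex. Thus (b) holds, and (a) holds because $X_k$ is continuous. So $G$ absorbs $H$, and the two graphs are equivalent. The statements implied by $H$ are the void ones. The last assertion follows from Proposition \ref{twolaws}.\vspace{2mm}

\noindent{\bf Example: feedback loops}. Let all components be continuous. The loop $1\to2\to3\to1$ implies only void statements. A longer loop implies some non-void statements, but it is equivalent to the loop run backwards. More generally, two strongly connected graphs are equivalent as soon as they have the same moral graph. Direct and indirect influences can also be exchanged: if $2\leftrightarrow4$, the inputs $1\to2$ and $3\to4$ can be replaced by $1\to4$ and $3\to2$. This last pair is familiar from $d$-separation in cyclic graphs (Richardson, 1997). Theorem \ref{equiv} shows that no use of time, or of any other feature of the paths, yields a conditional independence that separates them.

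\subsection{Unobserved components}

The system under study is often nested in a larger one. Let $O$ be the set of observed components, and call a statement {\em observed} if its $\sigma$-fields are contained in $\sigma(X_O,R)$.

\begin{Theorem}[Fixed times suffice in continuous systems]\label{hidden}
Let $G$ and $H$ be graphs whose vertex sets contain $O$, all components being continuous. Suppose that $H$ implies every statement $\X(\alpha)\ind\X(\beta)\mid\X(\gamma)$, with $\alpha,\beta,\gamma$ vanishing outside $O$, that $G$ implies. Then $H$ implies every observed statement that $G$ implies.
\end{Theorem}

The proof is in Appendix B. The two graphs may have different numbers of unobserved components. The hypothesis can be checked in finitely many steps, since the rule of Proposition \ref{sep} depends only on the order of the times and on which of them are zero.

\subsection{Implications for learning influence graphs}

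Consider an algorithm which may ask, one after another, whether any statements of its choice hold, and which always receives the correct answer. Only countably many questions can ever occur. By Proposition \ref{twolaws} it cannot, in general, learn more than items (i)--(iii) of Theorem \ref{equiv}.

For counting processes this is the whole graph. It is also the whole graph in the acyclic case, where the neighbours of $v$ in the moral graph of $\an(v)$ are its parents. For continuous systems with feedback it is typically nothing. If a graph on $m$ vertices is drawn uniformly, a given pair has no common child with probability $(3/4)^{m-2}$. The same probability applies to the absence of a directed path of length two from one to the other. With probability tending to one, the graph therefore absorbs the complete graph and implies only void statements.\vspace{2mm}

\noindent{\bf Remark 2}. What survives is conditional independence to first order. Let $X_k$ be continuous with bounded drift. By a classical computation (Kadota, Zakai and Ziv, 1971; Weissman, Kim and Permuter, 2013), the conditional mutual information of $\X_{k,s+h}$ and $\X_s$ given $\X_{-js}$ is
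$$\frac12\,\E\int_s^{s+h}\big\{\E(\lambda_{kt}\mid\X_s\vee\X_{kt})-\E(\lambda_{kt}\mid\X_{-js}\vee\X_{kt})\big\}^2dt .$$
By martingale convergence, the sum over a dyadic partition tends to $\frac12\E\int_0^1\{\lambda_{kt}-\E(\lambda_{kt}\mid\X_{-jt})\}^2dt$, which is zero exactly under WCLI. Theorem \ref{answer}(iii) says that this limit cannot be replaced by exact conditional independences.\vspace{2mm}

\noindent{\bf Remark 3}. Our results concern the general dynamical model and statements about one realisation of the system. We do not describe the additional statements that hold in Markov or parametric sub-models.

\section{Application to a mechanistic model for HIV}

Commenges and G\'egout-Petit (2007) discuss the model of Guedj, Thi\'ebaut and Commenges (2007). It has quiescent, activated and infected CD4 cells ($Q$, $T$, $T^*$), infectious and non-infectious virus ($V_I$, $V_{NI}$), and a randomised treatment $I$ which inhibits the infection of cells. They add a counting process $D$ for opportunistic disease. The edges are
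$$Q\leftrightarrow T,\qquad I\to T,\qquad V_I\to T,\qquad I\to T^*,\qquad T\to T^*,\qquad V_I\to T^*,$$
$$T^*\to V_I,\qquad T^*\to V_{NI},\qquad Q\to D,\qquad T\to D .$$
They define the graph of a deterministic model by adding orthogonal noises. Accordingly we treat the five compartments as continuous components, and we ask what this graph implies, leaving aside the parametric form of the equations.

The components $Q$, $T$, $T^*$ and $V_I$ all have the ancestors $\{I,Q,T,T^*,V_I\}$. Here $\fa(T)=\{I,Q,T,V_I\}$ and $\fa(T^*)=\{I,T,T^*,V_I\}$, so the only pair not joined in the moral graph is $\{Q,T^*\}$. By Theorem \ref{equiv} we obtain an equivalent graph on adding all three edges
$$V_I\to Q,\qquad T\to V_I,\qquad I\to V_I .$$
Their absence expresses that quiescent cells are not infected, that uninfected cells do not produce virus, and that the drug does not act on the production of infectious virus. Taken together, these three assumptions contribute no conditional independence, even if every compartment is observed continuously and without error.

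The clinical process behaves differently. The hypothesis $V_I\wli D$, that infectious virus has no direct influence on the disease, is equivalent to the single case-control statement of Theorem \ref{answer}(i).

\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aalen, O. O. (1987) Dynamic modelling and causality. {\em Scand. Actuarial J.}, 177--190.

Boeken, P. and Mooij, J. M. (2026) Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Christgau, A. M., Petersen, L. and Hansen, N. R. (2023) Nonparametric conditional local independence testing. {\em Ann. Statist.}, {\bf 51}, 2116--2144.

Commenges, D. and G\'egout-Petit, A. (2007) A general dynamical statistical model with possible causal interpretation. arXiv preprint. Revised version in {\em J. R. Statist. Soc. B} (2009), {\bf 71}, 719--736.

Darwiche, A. (2009) {\em Modeling and Reasoning with Bayesian Networks}. Cambridge University Press.

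Didelez, V. (2008) Graphical models for marked point processes based on local independence. {\em J. R. Statist. Soc. B}, {\bf 70}, 245--264.

Eichler, M. (2012) Graphical modelling of multivariate time series. {\em Probab. Theory Relat. Fields}, {\bf 153}, 233--268.

Florens, J.-P. and Foug\`ere, D. (1996) Noncausality in continuous time. {\em Econometrica}, {\bf 64}, 1195--1212.

Geiger, D., Verma, T. and Pearl, J. (1990) Identifying independence in Bayesian networks. {\em Networks}, {\bf 20}, 507--534.

Granger, C. W. J. (1969) Investigating causal relations by econometric models and cross-spectral methods. {\em Econometrica}, {\bf 37}, 424--438.

Guedj, J., Thi\'ebaut, R. and Commenges, D. (2007) Maximum likelihood estimation in dynamical models of HIV. {\em Biometrics}, {\bf 63}, 1198--1206.

Hanley, J. A. and Miettinen, O. S. (2009) Fitting smooth-in-time prognostic risk functions via logistic regression. {\em Int. J. Biostatist.}, {\bf 5}(1).

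Jacod, J. and Shiryaev, A. N. (1987) {\em Limit Theorems for Stochastic Processes}. Berlin: Springer.

Kadota, T. T., Zakai, M. and Ziv, J. (1971) Mutual information of the white Gaussian channel with and without feedback. {\em IEEE Trans. Inform. Theory}, {\bf 17}, 368--371.

Kempf, S., Kilbertus, N. and Manten, G. (2026) Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990) Independence properties of directed Markov fields. {\em Networks}, {\bf 20}, 491--505.

Manten, G., Casolo, C., Ferrucci, E., Mogensen, S. W., Salvi, C. and Kilbertus, N. (2025a) Signature kernel conditional independence tests in causal discovery for stochastic processes. {\em Int. Conf. on Learning Representations}.

Manten, G., Casolo, C., Mogensen, S. W. and Kilbertus, N. (2025b) An asymmetric independence model for causal discovery on path spaces. {\em Conf. on Causal Learning and Reasoning}.

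Meek, C. (1995) Strong completeness and faithfulness in Bayesian networks. {\em Proc. 11th Conf. on Uncertainty in Artificial Intelligence}, 411--418.

Mogensen, S. W. and Hansen, N. R. (2020) Markov equivalence of marginalized local independence graphs. {\em Ann. Statist.}, {\bf 48}, 539--559.

Prentice, R. L. and Breslow, N. E. (1978) Retrospective studies and failure time models. {\em Biometrika}, {\bf 65}, 153--158.

Richardson, T. (1997) A characterization of Markov equivalence for directed cyclic graphs. {\em Int. J. Approx. Reasoning}, {\bf 17}, 107--162.

Schweder, T. (1970) Composable Markov processes. {\em J. Appl. Probab.}, {\bf 7}, 400--410.

Weissman, T., Kim, Y.-H. and Permuter, H. H. (2013) Directed information, causal estimation, and communication in continuous time. {\em IEEE Trans. Inform. Theory}, {\bf 59}, 1271--1287.

}

\section*{Appendix A: Proof of necessity in Theorem \ref{main}}

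Suppose that $G$ implies the statement, and fix $A\in\A$ and $B\in\B$.\vspace{2mm}

\noindent{\bf Step 1: a multilinear family of likelihoods.}
Call a function {\em simple} if it is a linear combination of indicators of finite intersections of events $\{X_{ut'}-X_{ut}\le q\}$, with $t<t'$ and $q$ rational. It is {\em before} $s$ if all the intervals $[t,t']$ used lie in $[0,s]$, and {\em after} $s$ if they all lie in $[s,1]$. It is {\em centred} if its $P_0$-mean is zero.

Let $\EE_v$ be the space of functions spanned by $1$ and by the products $h\eta$ such that, for some rational $s$,
\begin{itemize}
\item $h$ is a simple function of $X_{\fa(v)}$ before $s$;
\item $\eta$ is a centred simple function of $X_v$ after $s$.
\end{itemize}
Taking $s=0$ shows that $\EE_v$ contains all simple functions of $X_v$. It has a countable basis made of $1$ and of such products.

Suppose that $\xi_v\in\EE_v$ is positive with mean one, for each $v$. Under $P_0$ the martingale $\E(h\eta\mid\X_t)$ is zero up to $s$, and equals $h\,\E(\eta\mid\X_{vt})$ afterwards. So the martingale with terminal value $\xi_v$ is one plus a stochastic integral with respect to the compensated $X_v$, and the integrand is predictable for the history of $X_{\fa(v)}$. For different $v$ these bounded martingales have zero covariation. Their product is thus a density process of the form (\ref{lik}), and $(\prod_v\xi_v)\cdot P_0\in\M(G)$.

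Apply (\ref{det}) to the countably many such laws whose coordinates in the bases are rational. Outside a single null set we obtain
\begin{equation}\label{poly}
\det M_\nu\Big(\prod_v\xi_v\Big)=0 .
\end{equation}
On finite-dimensional subspaces the left-hand side is a polynomial, homogeneous in each $\xi_v$. It vanishes at the rational points near $(1,\ldots,1)$ at which all means are one. Hence (\ref{poly}) holds for all $\xi_v\in\EE_v$. From now on we fix a measure $\nu$ with this property.\vspace{2mm}

\noindent{\bf Step 2: the set $S$.}
Write $\xi_U=\prod_{v\in U}\xi_v$. We claim that there is a set $S$ such that, for all $\xi_v\in\EE_v$ and $i,l\in\{0,1\}$,
\begin{equation}\label{split}
\nu\big(\1{a=i}\,\xi_S\,\1{b=l}\,\xi_{S^c}\big)=\nu\big(\1{a=i}\,\xi_S\big)\,\nu\big(\1{b=l}\,\xi_{S^c}\big).
\end{equation}
If $a$ is constant under $\nu$ take $S=\emptyset$, and if $b$ is constant take $S^c=\emptyset$. Otherwise the four entries of $M_\nu(1)$ are positive, since (\ref{poly}) makes $a$ and $b$ independent.

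Restrict each $\xi_v$ to the span of $1$ and of the next $N$ basis elements. The entries $M_{il}$ of the matrix in (\ref{poly}) are then non-zero polynomials with $M_{00}M_{11}=M_{01}M_{10}$. Let $f_0$ be a greatest common divisor of $M_{00}$ and $M_{01}$, and write $M_{0l}=f_0g_l$. Then $g_0M_{11}=g_1M_{10}$ with $g_0$ and $g_1$ coprime, so $M_{1l}=f_1g_l$ for some polynomial $f_1$. Thus
$$M_{il}=f_i\,g_l,\qquad i,l\in\{0,1\}.$$
Each $M_{il}$ is homogeneous of degree one in the coordinates of $\xi_v$. Its factors are homogeneous in these coordinates, and their degrees add up to one. As this holds for all $i$ and $l$, the coordinates of $\xi_v$ occur either in $f_0$ and $f_1$ only, or in $g_0$ and $g_1$ only. Let $S$ be the set of $v$ of the first kind.

Put $f=f_0+f_1$ and $g=g_0+g_1$, and write ${\bf 1}$ for the argument in which every $\xi_v$ equals $1$. The two factors on the right of (\ref{split}) are $f_i\,g({\bf 1})$ and $f({\bf 1})\,g_l$, and $f({\bf 1})g({\bf 1})=\nu(1)=1$. This proves (\ref{split}) on the restricted spaces. These spaces increase with $N$, and one set $S$ must occur for infinitely many $N$. That set satisfies the claim.

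Products of simple functions of single components determine distributions. So (\ref{split}) gives {\bf C4}.\vspace{2mm}

\noindent{\bf Step 3: the times.}
Every component is fresh after $1$, and a component which is fresh after $s$ is fresh after any later time. By right-continuity of the paths, freshness also passes to decreasing limits of times. There is therefore a least time $\sigma_v$ after which $X_v$ is fresh. Put
$$\tau_v=\max\{\sigma_d:\ v\in\an(d)\}.$$
Then {\bf C1} and {\bf C2} hold. Note that $\sigma_v\ge s$ whenever $X_v$ is deterministic on $[0,s]$.\vspace{2mm}

\noindent{\bf Step 4: crossing edges.}
Condition {\bf C3} follows from the next assertion.
\begin{quote}
Let $w\to v_0$ be a crossing edge and $s$ a rational time. If there is a directed path $v_0\to\cdots\to v_n$, with $n\ge0$ and $\sigma_{v_n}>s$, then $X_w$ is deterministic on $[0,s]$ under $\nu$.
\end{quote}
Suppose that it fails, and take a counter-example with $n$ minimal. The vertices of the path are then distinct, and $\sigma_{v_r}\le s$ for $r<n$. Choose a rational $s'$ with $s<s'<\sigma_{v_n}$.

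No edge $v_r\to v_{r+1}$ of the path is crossing. Otherwise the assertion, applied to this edge, the time $s'$ and the shorter path from $v_{r+1}$, would make $X_{v_r}$ deterministic on $[0,s']$. That would contradict $\sigma_{v_r}\le s$. By symmetry we may thus suppose that $w\in S$ and that the whole path lies in $S^c$.

The component $X_{v_n}$ is not fresh after $s'$. Hence there are values $i$ and $l$, a centred simple function $\eta_n$ of $X_{v_n}$ after $s'$, and simple functions $\psi_u$ of the single components $X_u$, with $\psi_{v_n}$ before $s'$, such that
$$\nu\Big(\1{a=i}\1{b=l}\,\eta_n\prod_u\psi_u\Big)\ne0 .$$
For $r<n$ we may take $\psi_{v_r}$ to be the product of a function before $s$ and a function after $s$, since these products still determine distributions. As $X_{v_r}$ is fresh after $s$, the second function is independent of all the other factors and can be dropped. So we may suppose that $\psi_{v_r}$ is before $s$ for $r<n$. Put
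$$\Psi=\1{b=l}\,\eta_n\prod_{u\in S^c}\psi_u .$$
By (\ref{split}), $\nu(\Psi)\ne0$.

Let $h$ be a simple function of $X_w$ before $s$, with values in $\{0,1\}$. We show that $h\Psi$ has the form $\1{b=l}\xi_{S^c}$, although $h$ depends on a component in $S$. Choose rational times $s\le t_0<\cdots<t_n=s'$. For $r<n$ let $\eta_r$ be the indicator of the event $\{X_{v_rt_{r+1}}-X_{v_rt_r}\le0\}$ minus its $P_0$-probability. This function is centred and never zero, and $1/\eta_r$ is simple. Put $h_0=h$ and $h_r=1/\eta_{r-1}$ for $1\le r\le n$, and define
$$\xi_{v_r}=(h_r\psi_{v_r})\,\eta_r\quad(0\le r\le n),\qquad \xi_u=\psi_u\quad\mbox{for the other }u\in S^c .$$
Each $h_r$ depends on a parent of $v_r$. So $h_r\psi_{v_r}$ is a simple function of $X_{\fa(v_r)}$ before $t_r$, while $\eta_r$ is a centred simple function of $X_{v_r}$ after $t_r$. Hence $\xi_{v_r}\in\EE_{v_r}$. The product telescopes, and $\1{b=l}\xi_{S^c}=h\Psi$. The choice $h=1$ gives the same form for $\Psi$.

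On the other hand $h\in\EE_w$, so $h$ also has the form $\xi_S$. Summing (\ref{split}) over $i$ and applying it twice, we get
$$\nu(h)\,\nu(\Psi)=\nu(h\Psi)=\nu(h\cdot h\Psi)=\nu(h)\,\nu(h\Psi)=\nu(h)^2\,\nu(\Psi).$$
Therefore $\nu(h)\in\{0,1\}$ for every such $h$, and $X_w$ is deterministic on $[0,s]$. This contradiction proves the assertion, and $(S,\tau)$ is a cut.

\section*{Appendix B: Proof of Theorem \ref{hidden}}

Take an observed statement implied by $G$, and events $A$ and $B$. In either system, for almost every $\omega$, the unobserved components are independent Brownian motions under $\nu$, and they are independent of $(X_O,a,b)$. The distribution of $(X_O,a,b)$ under $\nu$ is the same in both systems. Fix such an $\omega$ for which there is a cut $(S,\tau)$ of $G$.

Let $\gamma_w$ be the largest $\tau_v$ over the crossing edges $w\to v$ of $G$, or zero if there are none. By {\bf C1}, $\gamma_w\le\tau_w$. By {\bf C3} and continuity, $X_w$ is deterministic on $[0,\gamma_w]$ under $\nu$. In particular $\gamma$ vanishes outside $O$. Let $\alpha=\tau$ on $S\cap O$ and $\beta=\tau$ on $S^c\cap O$, both being zero elsewhere. The times that Proposition \ref{sep} attaches to $(\alpha,\beta,\gamma)$ do not exceed those of the cut, by {\bf C1}, so its rule deletes every crossing edge. Hence $G$ implies $\X(\alpha)\ind\X(\beta)\mid\X(\gamma)$. By hypothesis $H$ implies it too.

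Divide the observed paths, stopped at the times $\tau_v$, into three parts. Let $y$ consist of the paths up to the times $\gamma_v$. Let $z$ and $z'$ consist of the increments from $\gamma_v$ to $\tau_v$, for $v$ in $S\cap O$ and in $S^c\cap O$ respectively. Under $P_0$ the three parts are independent, and each has full support in its space of continuous paths.

Let $L\cdot P_0$ be a step law in $\M(H)$. Integrate $L$ over the unobserved components and over the continuations after the times $\tau_v$. The result $p(y,z,z')$ is the density of the three parts. It is positive, and it is continuous because $L$ is continuous with $|\log L|\le C(1+\sup_t|\bX_t|)$. The conditional independence just obtained gives
$$p(y,z,z')\,p(y,z_1,z_1')=p(y,z,z_1')\,p(y,z_1,z')$$
almost everywhere, and so everywhere. For each fixed $y$, $p$ is therefore a function of $z$ times a function of $z'$.

By {\bf C2}, $M_\nu(L)=M_\nu(p)$. Under $\nu$ the value of $y$ is fixed, and $(a,z)$ is independent of $(b,z')$ by {\bf C4}. So $\det M_\nu(L)=0$ whenever $\nu(L)<\infty$, which is the case almost surely. Thus (\ref{det}) holds for every step law in $\M(H)$, and Lemma \ref{step} completes the proof.

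\end{document}
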